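# Subquadratic Learning Complexity in Pure Exploration of Matchings and Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial pure exploration with fixed confidence when the decision sets are the matchings of a bipartite graph on $n$ vertices or, more generally, 0/1 flows with at most $n$ arcs in a simple digraph on $n$ vertices. For $K$ arms with rewards in $[0,1]$ and gaps $\Delta_i$, existing guarantees are of order $n^2\sum_i\Delta_i^{-2}$ in the worst case, even at constant confidence. We show that the square is not necessary. For an absolute constant $c>0$, our algorithm finds the best set with probability $1-\delta$ after $\widetilde O\big((K+n^{2-c}\sum_i\Delta_i^{-2})\log(1/\delta)\big)$ pulls. It certifies that no exchange improves a candidate without learning which exchange comes closest. The constant $c$ is extremely small, and the algorithm is not computationally efficient.

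## 1 Introduction

In combinatorial pure exploration, a learner samples individual arms and must name the feasible set of arms with the largest total mean. Chen et al. [2014] bounded the number of samples by $H_\Delta=\sum_i\Delta_i^{-2}$ times the squared *width* of the decision space, up to logarithms. For matchings, the width can be as large as the number of vertices $n$. Gabillon et al. [2016] replaced the width by the distance between a set and the competitor that refutes it most easily. This distance still enters squared, whereas the lower bound they discuss is linear in it. They conjectured that sharper deviation inequalities would close this gap.

Sharper inequalities were developed by Chen et al. [2017], Cao and Krishnamurthy [2019], and Katz-Samuels et al. [2020]. They remove the square when few sets compete. When exponentially many sets compete, the square returns, because the best-looking competitor profits from the noise on a constant fraction of its arms. Katz-Samuels et al. [2020] prove that this effect is unavoidable for non-interactive maximum likelihood. On some matching instances, all these guarantees are of order $n^2H_\Delta$, up to logarithms.

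In this paper, we lower the exponent for every bipartite matching instance, and for flows with at most $n$ arcs in simple digraphs. A natural approach would be to estimate optimal values with and without each arm. However, even the size of a maximum matching is hard to estimate from few queries [Behnezhad et al., 2024]. We therefore separate two tasks, as in the verification approach of Karnin [2016].

- A *search* finds a nearly optimal set. It exploits the fact that few arms can have very small gaps.
- A *test* bounds the gain of the cycles in the residual graph of that set. It unrolls this graph into a layered network, and estimates best-path values there with a polynomially smaller error than the plug-in bound.

The estimator in the test uses several ideas from elsewhere. It combines coarse and fine measurements, as in multilevel Monte Carlo [Giles, 2008], and uses a halving argument [Littlestone, 1988] and random landmarks [Ullman and Yannakakis, 1991]. Its closest relatives are the hierarchical sampling schemes for edit distance of Andoni et al. [2010] and Mao and Rubinstein [2026]. The latter subsample the columns of an alignment grid and prevent overfitting by straightening paths. See also OpenAI [2026] for an almost-linear-time approximation scheme for edit distance. Our networks have no grid geometry and have arbitrary weights.

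We state the results in Sect. 3 and describe the algorithm in Sect. 4. Sect. 5 and 6 discuss its learning and computational complexity. The longer proofs are in the appendices.

## 2 Problem Formulation

There are $K$ arms. Arm $i$ has an unknown distribution on $[0,1]$ with mean $\mu_i$. The value of a set $U$ in the decision space $\mathcal C$ is $\mu_U=\sum_{i\in U}\mu_i$. The best set $U^*$ is assumed to be unique. We write $U\oplus V$ for the symmetric difference, $\overline d_{U,V}=|U\oplus V|$, and $\mathrm{reg}(U)=\mu_{U^*}-\mu_U$. Every arm belongs to some but not all decision sets, and we define

$$\Delta_i=\min_{U:\,i\in U\oplus U^*}\mathrm{reg}(U),\qquad H_\Delta=\sum_i\Delta_i^{-2}.$$

In the **fixed confidence** setting, the learner pulls arms adaptively, stops, and returns a set that must equal $U^*$ with probability at least $1-\delta$.

**Definition 1.** *$\mathcal C$ is a **flow space of size $n$** if the following conditions hold. The arms are the arcs of a digraph with at most $n$ vertices and no loops or parallel arcs. The decision sets are all the arc sets with a prescribed outdegree minus indegree at each vertex. Every decision set has at most $n$ arcs.*

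Examples are the perfect matchings of a bipartite graph and the source–target paths of an acyclic digraph.

Bipartite matchings of unrestricted cardinality are also covered. Orient the edges from left to right. Add a hub with arcs to all left vertices and from all right vertices, and give these arcs reward zero. The circulations of this graph are the matchings. The gap of an added arc is at least that of some edge at its other endpoint. Hence $n$, $K$ and $H_\Delta$ grow by at most a factor of three.

The **residual graph** $G_U$ has one arc per arm. An arm $i\notin U$ keeps its direction and has cost $-\mu_i$. An arm $i\in U$ is reversed and has cost $\mu_i$. *Gain* means negative cost, and cycles are simple and directed. We use three standard facts.

- For a cycle $C$ of $G_U$, the set $U\oplus C$ is in $\mathcal C$, and $\mathrm{cost}(C)=\mu_U-\mu_{U\oplus C}$.
- For $V\in\mathcal C$, the set $U\oplus V$ splits into cycles of $G_U$. If $V=U^*$, all of them have nonpositive cost.
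- If no cycle has negative cost, vertex potentials give nonnegative *reduced costs* with the same sum on every cycle.

## 3 Learning Complexity

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every flow space of size $n$ and every $\delta\in(0,1/2)$, with probability at least $1-\delta$, the algorithm of Sect. 4 returns $U^*$ after*

$$\widetilde O\Big(\big(K+n^{2-c}H_\Delta\big)\log(1/\delta)\Big)$$

*pulls. Here $\widetilde O$ hides powers of $\log(n+H_\Delta)$. The algorithm does not need to know the gaps.*

The test relies on an estimation result that is free of probability distributions on the arms.

A **network of length $m$** has vertex layers $0,\dots,m$, some of which may be empty. The arcs of *step* $t$ go from layer $t-1$ to layer $t$. They have unknown real weights $x$. Let $\mathrm{val}(u,v)$ be the largest weight of a path from $u$ to $v$, or $-\infty$ if there is none.

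For each precision $p>0$, fix an arbitrary vector $x^p$ with

$$x-p^{-1/2}\le x^p\le x. \tag{1}$$

A query to step $t$ at precision $p$ reveals $x^p$ on that step and costs $p$. A *design* is a random finite list of queries.

**Definition 2.** *An estimate $L$ is **sound** if $L(u,v)\le\mathrm{val}(u,v)$ for all $u,v$. It is **$\varepsilon$-complete on a path $P$** if $L(u,v)\ge x(P[u,v])-\varepsilon$ for every subpath $P[u,v]$.*

**Theorem 2.** *There are absolute constants $B$ and $b>0$ with the following property. For every power $m$ of $B$ and every $p>0$, there is a design that depends only on $m$ and $p$. It has expected cost at most $p$ on each step, and its precisions lie in a fixed set of size $O(\log 2m)$. For every network of length $m$ with at most $m^5$ vertices, the design yields an estimate that*

- *is sound with probability at least $0.99$, and*
- *for each fixed path, is $4m^{1-b}/\sqrt p$-complete on it with probability at least $0.99$.*

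Querying every step at precision $p$ only guarantees error $m/\sqrt p$. The proof of Theorem 2 is in Appendix C.

## 4 Learning Algorithm

Let $\beta=\min\{b/4,1/240\}$, $c=2\beta$, and $\kappa=n^\beta$. Since $n$ is only an upper bound, we may assume that it exceeds any given absolute constant.

The algorithm repeatedly *fixes* arms, that is, decides whether they belong to the answer. The other arms are *active*. The sets consistent with the fixed arms again form a flow problem on the active arms. Within a round, decision sets and residual graphs refer to this smaller problem, while $\Delta_i$ keeps its original meaning.

> **Parameter:** a guess $\bar H$ of $H_\Delta$.
>
> **for** $\epsilon=n/2,\ n/4,\dots$ **do**
> 1. If no arm is active, return the resulting set.
> 2. If more than $4\bar H\epsilon^2$ arms are active, abort.
> 3. Estimate every active mean to accuracy $\sigma=\epsilon\kappa/n$.
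> 4. Run the search of Lemma 2 to obtain a set $U_0$.
> 5. Run the test of Lemma 3 on $U_0$, and fix the arms that it selects.

*Figure 1: One run of the algorithm. The search and the test may also abort.*

We assign a failure probability $\eta$ to each of steps 3–5. In this section and in Appendices A and B, $\widetilde O$ hides powers of $\log(n+\bar H)$ and $\log(1/\eta)$. By Hoeffding's inequality, estimating an arm to accuracy $s$ takes $\widetilde O(1+s^{-2})$ pulls. Step 3 therefore takes $\widetilde O(\mathsf T)$ pulls, where

$$\mathsf T=K+\bar Hn^2/\kappa^2=K+n^{2-c}\bar H .$$

In Lemmas 1–3 we condition on the estimates $\widehat\mu$ of step 3. We assume that they are $\sigma$-accurate and that all earlier decisions were correct. The bounds on the number of pulls hold without these assumptions.

### 4.1 Stable Sets

Call $U$ **stable** if $\widehat\mu_V-\widehat\mu_U\le\sigma\,\overline d_{U,V}$ for all $V$. This is the distance-normalized comparison of Gabillon et al. [2016].

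For stable $U$, the estimated costs increased by $\sigma$ per arc have no negative cycle. Take the corresponding reduced costs and add another $\sigma$ to each. We call the resulting numbers $\ell_i\ge\sigma$ the *lengths*. Let $A(U,D)$ be the set of arms on cycles of $G_U$ of length at most $2D$.

**Lemma 1.** *(a) $U^*$ is stable. From any $U_0$ one can compute a stable $U$ with $\mathrm{reg}(U)\le\mathrm{reg}(U_0)$.*

*(b) For stable $U$, every cycle satisfies $\mathrm{cost}(C)\le\ell(C)\le\mathrm{cost}(C)+3\sigma|C|$.*

*(c) Every $i\in A(U,D)$ has $\Delta_i\le\mathrm{reg}(U)+2D$.*

*Proof.* The stability of $U^*$ follows from $\sigma$-accuracy. Let $U$ maximize $\widehat\mu_U-\sigma\overline d_{U,U_0}$. It is stable by the triangle inequality, and $\mu_U\ge\mu_{U_0}$ by accuracy.

Claim (b) holds because $\ell(C)$ is the estimated cost of $C$ plus $2\sigma|C|$.

For (c), let $C$ be a cycle through $i$ of length at most $2D$. Both $U$ and $U\oplus C$ have regret at most $\mathrm{reg}(U)+2D$, and one of them disagrees with $U^*$ on $i$. □

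### 4.2 Search and Test

**Lemma 2 (search).** *There is a procedure with $\widetilde O(\mathsf T)$ pulls that, if $\bar H\ge H_\Delta$, returns a set $U_0$ with $\mathrm{reg}(U_0)\le\epsilon/\kappa^3$ with probability at least $1-\eta$.*

The proof is in Appendix A. It distinguishes two cases. If $\bar H\epsilon^2$ is large, we find a small set of arms that covers most of the difference between a stable set and $U^*$, and we sample those arms more accurately. Otherwise $U^*$ has a short description, and a union bound over descriptions is affordable.

**Lemma 3 (test).** *There is a procedure with $\widetilde O(\mathsf T)$ pulls such that, for any input $U_0$, the following hold with probability at least $1-\eta$.*

*(a) Every arm that it fixes is fixed correctly.*

*(b) If $\bar H\ge H_\Delta$ and $\mathrm{reg}(U_0)\le\epsilon/\kappa^3$, it does not abort, and it fixes every active arm with $\Delta_i>\epsilon$.*

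The proof is in Appendix B. Part (a) does not depend on the guess or on the success of the search. This is what makes the stopping rule valid.

### 4.3 Fixed Confidence

The full algorithm proceeds in stages $r=1,2,\dots$, with $\bar H=2^r/n^2$. Stage $r$ performs $\lceil4\log(4r^2/\delta)\rceil$ independent runs of Figure 1. The algorithm stops when more than half of the runs in a stage return the same set.

*Proof of Theorem 1.* A round is executed only if $4\bar H\epsilon^2\ge1$. A run thus has at most $J=1+\lceil\log_2(n\sqrt{\bar H})\rceil$ rounds. Take $\eta=1/(30J)$. A run uses $\widetilde O(\mathsf T)$ pulls, and by Lemma 3(a) it returns a wrong set with probability at most $1/10$.

Suppose $\bar H\ge H_\Delta$. Initially all gaps are at most $n$. By Lemmas 2 and 3(b), with probability at least $9/10$ every round starts with only arms of gap at most $2\epsilon$ active. There are at most $4H_\Delta\epsilon^2$ such arms. The run then never aborts, and it returns $U^*$.

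By Hoeffding's inequality, stage $r$ returns a wrong set with probability at most $\delta/(4r^2)$. The first stage with $\bar H\ge H_\Delta$ fails to return $U^*$ with probability at most $\delta/4$. These probabilities sum to less than $\delta$. Since $H_\Delta\ge n^{-2}$, that stage has $\bar H\le2H_\Delta$. Summing the pulls up to it gives the claim. □

## 5 Comparison of Learning Complexities

A flow space of size $n$ has width at most $n$. The bounds of Chen et al. [2014] and Gabillon et al. [2016] are therefore at most $\widetilde O(n^2H_\Delta)$. The following example shows that neither they nor their successors are smaller in the worst case.

**Example.** Join a source to a target in two ways. The first is a chain of $q$ diamonds, each consisting of two parallel two-arc paths, with all means equal to $1/2$. The second is a single path with $2q$ arcs of mean $1/2+\Delta/(2q)$, where $0<\Delta\le1$. Then $n=5q$, every gap is $\Delta$, and $H_\Delta=6q/\Delta^2$.

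- The only set better than a path in the chain is at distance $4q$ from it. The complexity of Gabillon et al. [2016] is thus $96q^3/\Delta^2$.
- The bound of Chen et al. [2017] multiplies a quantity of order $q^2/\Delta^2$ by $\log|\mathcal C|=\Theta(q)$.
- If diamond $s$ receives a fraction $\lambda_s$ of the samples, it contributes $\Omega(\lambda_s^{-1/2})$ to the Gaussian width. The contributions sum to $\Omega(q^{3/2})$, so the complexity of Katz-Samuels et al. [2020] is $\Omega(q^3/\Delta^2)$.

All three are of order at least $n^2H_\Delta$. Splitting each internal vertex in two, joined by an edge of reward zero, gives a perfect matching instance with the same orders of magnitude.

Theorem 1 thus improves the worst-case guarantee by a polynomial factor when $\delta$ is constant or inverse polynomial in $n$. On other instances, or for much smaller $\delta$, the earlier bounds can be better. Running the algorithms in parallel gives the minimum.

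## 6 Computational Complexity

As written, the search enumerates stable sets and descriptions, and the test optimizes over simple paths inside strongly connected components. These steps take exponential time. Our guarantee concerns only the number of pulls.

## 7 Discussion

For matchings and flows, the exponent two in $n^2H_\Delta$ is not intrinsic, even when exponentially many sets compete. The improvement comes from a different estimator, and not from a sharper analysis of the empirical optimum.

This is a partial answer to the conjecture of Gabillon et al. [2016]. We do not reach exponent one, below which no algorithm can go [Chen et al., 2017], and we do not determine the optimal exponent.Our value of $c$ is far too small to matter in practice. The bound also uses the global size $n$ rather than individual distances. The proof does not cover non-bipartite matchings or general matroid intersection.

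## A Proof of Lemma 2

We use two published results on digraphs with at most $n$ vertices. *Component* means strongly connected component.

**Fact 1** [Bernstein et al., 2022]. *Given nonnegative integer arc lengths $\ell$ and a positive integer $D$, there is a random arc set $F$ with $\mathbb P(i\in F)=O(\ell_i\log^2n/D+n^{-10})$, such that any two vertices in one component of $G-F$ are at distance at most $D$ in $G$, in both directions.*

We apply this to $G_U$, for stable $U$ and $\sigma\le D\le n\sigma$. Round the lengths up and $D$ down to multiples of $\sigma$, and add to $F$ all arcs longer than $D$. Since $\ell_i\ge\sigma$, we obtain, for some $\Lambda=O(\log^2n)$,

$$\mathbb P(i\in F)\le\Lambda\ell_i/D,\qquad\text{and every arc inside a component of }G_U-F\text{ lies in }A(U,D). \tag{2}$$

**Fact 2** [Seymour, 1995; Even et al., 1998]. *If every cycle has at least $g$ vertices, and the vertices have nonnegative weights of total $w$, then some vertex set of weight $O(w\log^2n/g)$ meets all cycles.*

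This is the integrality gap bound for feedback vertex sets, applied to the fractional solution that equals $1/g$ everywhere.

*Proof of Lemma 2.* Let $Q=\bar H\sigma^2n^2$ and $D=\sigma n^{3/4}$. The required regret is $\epsilon/\kappa^3=\sigma n/\kappa^4$. If $\bar H\ge H_\Delta$, then for every $s$ at most $\bar Hs^2$ arms have gap at most $s$.

**Case 1) $Q\ge n^{1.35}$.** Choose a stable $U$ minimizing $|A(U,D)|$, and abort if this minimum exceeds $4Qn^{-1/2}$. If $\bar H\ge H_\Delta$, Lemma 1(c) applied to $U^*$ shows that we do not abort.

Draw $F$ as in (2) and order the components of $G_U-F$ topologically. Let $h(v)$ be the number of vertices in components preceding that of $v$. Call an arc $(u,v)$ *short* if $0<h(v)-h(u)\le n^{0.3}$. For each $v$ there are at most $n^{0.3}$ such $u$, and at most two residual arcs go from $u$ to $v$. Hence there are at most $2n^{1.3}$ short arcs.

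The set $U\oplus U^*$ is a union of cycles with nonpositive cost and at most $2n$ arcs in total. Its length is at most $6\sigma n$ by Lemma 1(b). With probability at least $1/2$, it therefore contains at most $12\Lambda n^{1/4}$ arcs of $F$.

The increments of $h$ along $U\oplus U^*$ sum to zero. Only arcs of $F$ have negative increments, each at least $-n$. Arcs outside $F$ with zero increment lie in $A(U,D)$. So on this event, at most

$$(1+n^{0.7})\,12\Lambda n^{1/4}\le24\Lambda n^{0.95}$$

arcs of $U\oplus U^*$ are neither short nor in $A(U,D)$.

Draw $F$ independently $\lceil\log_2(2/\eta)\rceil$ times. Let $A$ consist of $A(U,D)$ and all arcs that are short in some draw. Then $|A|=\widetilde O(Qn^{-0.05})$. Estimate the arms of $A$ to accuracy $\sigma/\kappa^5$, with total failure probability $\eta/2$. Since $\kappa^{12}\le n^{0.05}$, this takes $\widetilde O(K+\bar Hn^{1.95}\kappa^{10})=\widetilde O(\mathsf T)$ pulls.

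We now have a lower confidence bound on the gain of every arc of $G_U$. Return the set $U_0$ that maximizes the sum of these bounds over $U\oplus U_0$. Comparing with $U^*$, with probability at least $1-\eta$,

$$\mathrm{reg}(U_0)\le4\sigma n/\kappa^5+48\Lambda\sigma n^{0.95}\le\sigma n/\kappa^4 .$$

**Case 2) $Q<n^{1.35}$.** Let $\widehat U$ be empirically optimal, with nonnegative estimated reduced costs $\widehat r_i$. Call an arm *heavy* if $\widehat r_i>\sigma n^{0.1}$.

A *description* consists of an arm set $S$, a membership bit for each arm of $S$, and a vertex set $Y$, with $|S|+|Y|\le4n^{0.9}$. A decision set *satisfies* the description if it

- agrees with the bits on $S$,
- agrees with $\widehat U$ on the heavy arms outside $S$, and
- contains no arm outside $S$ that is incident to $Y$.

Let $\mathcal L$ be the list of decision sets that are the only set satisfying some description. Then $|\mathcal L|\le\exp(O(n^{0.9}\log n))$. We abort if $\mathcal L$ is empty.

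We claim that $U^*\in\mathcal L$ if $\bar H\ge H_\Delta$. The reduced costs on $\widehat U\oplus U^*$ sum to $\widehat\mu_{\widehat U}-\widehat\mu_{U^*}\le2\sigma n$. This set thus has at most $2n^{0.9}$ heavy arms, which we put in $S$. We also put in $S$ all active arms with gap at most $D$. There are at most $Qn^{-1/2}\le n^{0.85}$ of them.

Consider the subgraph of $G_{U^*}$ formed by the non-heavy arms outside $S$. A cycle $C$ in it has cost greater than $D$. Its estimated cost is a sum of terms $\pm\widehat r_i$, so its true cost is at most $2\sigma n^{0.1}|C|$. Hence $|C|\ge n^{0.65}/2$.

Give each vertex weight one plus its degree in $U^*$. The total weight is at most $3n$. By Fact 2, some set $Y$ of weight $O(n^{0.35}\log^2n)$ meets all cycles of the subgraph. Add to $S$ the active arms of $U^*$ incident to $Y$, and take all bits from $U^*$.

This is a description that $U^*$ satisfies. Any other set satisfying it would differ from $U^*$ along a cycle of the subgraph that avoids $Y$. No such cycle exists, which proves the claim.

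Finally, take $\lceil\sigma^{-2}\log(2/\eta)\rceil$ fresh samples of each active arm, at cost $\widetilde O(\mathsf T)$. Return the empirically best member $U_0$ of $\mathcal L$. By Hoeffding's inequality and a union bound over $\mathcal L$, with probability at least $1-\eta$,

$$\mathrm{reg}(U_0)=O\Big(\sigma\sqrt{n(1+\log|\mathcal L|)}\Big)=O\big(\sigma n^{0.95}\sqrt{\log n}\big)\le\sigma n/\kappa^4.\qquad\square$$

## B Proof of Lemma 3

Replace $U_0$ by the stable set $U$ of Lemma 1(a). Let

$$D=\epsilon/\kappa=\sigma n/\kappa^2,\qquad A=A(U,D),\qquad q=\lceil60\Lambda\kappa^2\rceil .$$

Abort if $|A|>9\bar HD^2$. Under the assumptions of part (b), Lemma 1(c) rules this out.

Estimate the arms of $A$ to accuracy $\epsilon/(20n)$, with total failure probability $\eta/2$. This takes $\widetilde O(\mathsf T)$ pulls. It gives lower bounds on their gains with error at most $\epsilon/(10n)$, and we condition on these bounds being valid.

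The test consists of independent trials, each of which gives a score to every active arm.

**The network of a trial.** Draw $F$ as in (2). Number the components of $G_U-F$ in topological order, and let $h(v)\in\{1,\dots,n\}$ be the number of the component of $v$.

For each *pass* $a=0,\dots,q$, create a vertex $v_a^{\rm in}$ in layer $2(an+h(v))-1$ and a vertex $v_a^{\rm out}$ in the next layer. Add three kinds of arcs.

1. If $u,v$ lie in one component, join $u_a^{\rm in}$ to $v_a^{\rm out}$. Its weight is the largest sum of lower bounds along a simple $u$–$v$ path in that component of $G_U-F$, and zero if $u=v$. This weight is known, because such paths lie in $A$.
2. For each arc $(u,v)\notin F$ between different components, join $u_a^{\rm out}$ to $v_a^{\rm in}$.
3. For each arc $(u,v)\in F$ and each $a<q$, join $u_a^{\rm out}$ to $v_{a+1}^{\rm in}$.

Arcs of the last two kinds have the true gain of their arm as weight. Subdivide any arc that skips layers, keeping its weight on the first piece and giving the other pieces weight zero.

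Pad the network to length $m$, the smallest power of $B$ that is at least $2n(q+1)$. It has at most $m^5$ vertices. Apply Theorem 2 with $p$ chosen so that $4m^{1-b}/\sqrt p=\epsilon/10$, and let $L$ be the estimate.

The *score* of a residual arc $i=(u,v)$ is

$$(\text{gain of }i\text{ estimated in step 3})-\sigma+\max_aL(v_0^{\rm in},u_a^{\rm out}).$$

**Answering the queries.** Give each arm one stream of fresh samples, shared by all its copies. At precision $p'$, use the empirical gain of the first $\lceil C_0p'\log n\rceil$ samples, minus $\frac12(p')^{-1/2}$. Known weights are reported exactly.

For a large constant $C_0$, condition (1) holds for all arms and all possible precisions with probability at least $0.99$. The streams are independent of the design.

Each arm has at most $q+1$ copies, so its expected number of pulls is

$$O(1+qp\log n)=\widetilde O\big(1+\kappa^6n^{2-2b}/\epsilon^2\big).$$

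There are at most $4\bar H\epsilon^2$ active arms, and $\kappa^8\le n^{2b}$. The expected total is therefore $\widetilde O(\mathsf T)$. If the design requests more than 100 times this bound, we skip the trial and assign arbitrary scores. This happens with probability at most $0.01$.

**Arms on which $U$ is wrong.** Let $i\in U\oplus U^*$. It lies on a cycle $C$ of nonpositive cost, so $\ell(C)\le3\sigma n$. By (2), $\mathbb E|C\cap F|\le3\Lambda\kappa^2$. Thus $|C\cap F|\le q$ with probability at least $0.95$.

In that case, the path $C-i$ lifts to a path of the network. Arcs of the first kind lose at most $\epsilon/10$ in total, since $C$ has at most $n$ arms. Completeness on the lifted path loses at most $\epsilon/10$. The estimate for $i$ itself loses at most $2\sigma\le\epsilon/10$.

Hence, with probability at least $0.9$, the score of $i$ is at least $-0.3\epsilon$.

**Arms with large gaps.** Suppose $\mathrm{reg}(U)\le\epsilon/\kappa^3$ and $\Delta_i>\epsilon$. Then $U$ agrees with $U^*$ on $i$, so every cycle through $i$ costs at least $\Delta_i-\mathrm{reg}(U)$.

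If $L$ is sound, the score of $i$ is either $-\infty$ or at most the true gain of some closed walk through $i$. Each pass projects to a simple path, so this walk uses every arc at most $q+2$ times. Split it into a cycle through $i$ and a remaining circulation.

Take potentials that give nonnegative true reduced costs on $G_{U^*}$. In $G_U$, the only arcs that can have negative reduced cost are those of $U\oplus U^*$. Their reduced costs are nonpositive and sum to $-\mathrm{reg}(U)$. The remaining circulation therefore costs at least $-(q+2)\mathrm{reg}(U)$.

Hence, with probability at least $0.9$, the score of $i$ is at most

$$-\Delta_i+(q+3)\,\epsilon/\kappa^3<-\epsilon/2 .$$

**The decision.** Perform $O(\log(K/\eta))$ trials. Fix to its value in $U$ every arm whose median score is below $-\epsilon/2$. Hoeffding's inequality and a union bound over the arms prove (a) and (b). □

## C Proof of Theorem 2

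We first show how to extrapolate an estimate by one small step. Iterating this step saves a large constant factor on networks of constant size. We then compound that saving over all scales.

Throughout, $\otimes$ is the max-plus matrix product. The notation of this appendix is independent of that of Sect. 4.

### C.1 One Step of Extrapolation

Let $\mathcal P$ be a finite nonempty set, let $M,N$ be positive integers, and let $\xi>0$ and $\rho\in(0,1)$ with $\rho^4M\ge2$. We are given real numbers $z_i^s(y)$ for $y\in\mathcal P$, $1\le i\le M$ and $0\le s\le N$.

For $s<N$, let $\bar z_i^s(y)$ be the projection of $z_i^{s+1}(y)$ onto $[z_i^s(y),z_i^s(y)+\xi]$. Put $\Phi_s(y)=\sum_i\bar z_i^s(y)$.

Draw $r$ uniformly from $\{0,\dots,N-1\}$, and draw independent Bernoulli$(\rho)$ variables $\zeta_1,\dots,\zeta_M$. We observe the function $z_i^s$ only for $s\le r+\zeta_i$.

**Lemma 4.** *There are an estimate $\widehat\Phi$ and, for each nonempty $\mathcal G\subseteq\mathcal P$, a nonrandom set $E_{\mathcal G}$ with*

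$$|E_{\mathcal G}|\le\frac{2\log(|\mathcal P|/|\mathcal G|)}{\rho^4M},$$

*such that the following hold with probability at least $1-2^{N+1}e^{-\rho^4M}$.*

*(a) $\widehat\Phi\le\max_{\mathcal P}\Phi_r$.*

*(b) If $r\notin E_{\mathcal G}$, then $\widehat\Phi\ge\min_{\mathcal G}\Phi_r-2\rho\xi M$.*

*Proof.* Let $\alpha=e^{-\rho^4M}$. For a function $\phi$ on a nonempty set $S$, let $Q_\alpha(\phi,S)$ be its $\lceil\alpha|S|\rceil$-th largest value.

For every $E\subseteq\{0,\dots,N-1\}$, define $S_0^E=\mathcal P$ and

$$S_{s+1}^E=\begin{cases}\{y\in S_s^E:\Phi_s(y)>Q_{2\alpha}(\Phi_s,S_s^E)\}&\text{if }s\in E,\\ S_s^E&\text{otherwise.}\end{cases}$$

Empty sets stay empty. The sets $S_r^E$ are observable and do not depend on $\zeta$. Define

$$\widetilde\Phi(y)=\sum_i\Big(z_i^r(y)+\frac{\zeta_i}{\rho}\big(\bar z_i^r(y)-z_i^r(y)\big)\Big),\qquad \widehat\Phi=\max_{E:\,S_r^E\ne\varnothing}Q_\alpha(\widetilde\Phi,S_r^E)-\rho\xi M .$$

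Call $y$ *inaccurate* if $|\widetilde\Phi(y)-\Phi_r(y)|>\rho\xi M$. Given $r$, this has probability at most $2\alpha^2$, by Hoeffding's inequality. By Markov's inequality and a union bound over $E$, with probability at least $1-2^{N+1}\alpha$, every nonempty $S_r^E$ has fewer than $\alpha|S_r^E|$ inaccurate elements. Assume this event.

Among the $\lceil\alpha|S_r^E|\rceil$ elements of $S_r^E$ with the largest $\widetilde\Phi$, at least one is accurate. This proves (a).

For (b), construct $E=E_{\mathcal G}$ sequentially. Include $s$ exactly when $Q_{2\alpha}(\Phi_s,S_s^E)<\min_{\mathcal G}\Phi_s$. Then every $S_s^E$ contains $\mathcal G$. Each inclusion multiplies the size of the set by at most $2\alpha\le\sqrt\alpha$, which gives the bound on $|E_{\mathcal G}|$.

If $r\notin E$, at least $2\alpha|S_r^E|$ elements of $S_r^E$ satisfy $\Phi_r(y)\ge\min_{\mathcal G}\Phi_r$. More than $\alpha|S_r^E|$ of them are accurate, and (b) follows. □

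### C.2 Saving a Constant Factor

**Lemma 5.** *Let $\gamma=2^{-20}$. There are arbitrarily large integers $B$ with the following property. Let $Z_t\le X_t\le Z_t+1$, for $1\le t\le B$, be matrices of order $w\le B^{102}$ with entries in $\mathbb R\cup\{-\infty\}$. Put $X=X_1\otimes\dots\otimes X_B$.*

*There is a randomized procedure that reads all $Z_t$, and reads $X_t$ only for $t$ in a random set $T$. The law of $T$ does not depend on the matrices, and $\mathbb P(t\in T)\le\gamma$ for all $t$. With probability at least $1-B^{-208}$, its output satisfies $X-\gamma B\le\widehat X\le X$ entrywise.*

*Proof.* View the matrices as two weightings of a network with $w$ vertices per layer. Write $Z(u,v)$ and $X(u,v)$ for best-path values, and $Z(P)$ and $X(P)$ for the weights of a path. For a large integer $M$, set

$$\rho=\frac{\gamma}{100},\quad N=\lceil10^4\rho^{-5}\log M\rceil,\quad R=\lceil N/\rho\rceil^2,\quad\lambda=\frac2R,\quad B=M^{2R+3}.$$

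The quantities $N$, $R$ and $\log B$ are polylogarithmic in $M$.

**Step 1: the partition.** A level-0 *group* is a single step. A level-$j$ *block* consists of $M$ consecutive level-$j$ groups. A level-$(j+1)$ group consists of $M$ consecutive level-$j$ blocks. Thus level-$j$ groups have $M^{2j}$ steps, and level-$j$ blocks have $M^{2j+1}$ steps.

Cut the network into $M$ *segments* of $M^{2R+2}$ steps. In each segment, skip an independent uniform offset in $\{0,\dots,M^{2R+1}-1\}$ and then place $M-1$ consecutive level-$R$ blocks. A fraction $1/M$ of the segment is left uncovered.

Each group of positive level draws its own variables $r,\zeta_1,\dots,\zeta_M$ as in Lemma 4. Each step $t$ draws a uniform $\omega_t\in[0,1)$. All these variables are independent.

**Step 2: the estimates.** Let $s_0=-\lceil R(N-1)/2\rceil$. Each group or block of level $j$ has a matrix of estimates for every integer *index* $s\in[s_0,s_0+(R-j)N]$.

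- For a single step $t$, the estimate is $X_t$ if $\omega_t<\lambda s$, and $Z_t$ otherwise.
- For a block, take the max-plus product of the index-$s$ estimates of its groups, except that its first and last groups use $Z$.
- For a group of level $j\ge1$, fix end vertices $u,v$ and a threshold $\tau$. Let $\mathcal P_\tau$ be the set of tuples $(u=y_0,y_1,\dots,y_M=v)$ of vertices at the block boundaries such that consecutive vertices are connected and $Z(u,y_i)+Z(y_i,v)\ge\tau$ for all $i$. There are at most $(M+1)w$ distinct nonempty such sets.

  Apply Lemma 4 to each of them, with $\xi=\lambda M^{2j-1}$ and with $z_i^{s'}(y)$ equal to the index-$(s+s')$ estimate of block $i$ at $(y_{i-1},y_i)$. The estimate at $(u,v)$ is the largest of these outputs and of the $(u,v)$ entry of the product of the blocks' index-$(s+r)$ estimates.

Every estimate is at least the corresponding $Z$-value, and it is finite exactly when that value is. The output $\widehat X$ is the product of the index-$s_0$ estimates of the level-$R$ blocks, with $Z_t$ on the uncovered steps.

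To compute $\widehat X$, we need $X_t$ only if $\omega_t<\lambda\big(s_0+\sum_{j=1}^R(r_j+\zeta_j)\big)$. Here $r_j,\zeta_j$ are the variables along the chain of groups containing $t$. We take this condition as the definition of $T$. The expression in parentheses has mean at most $\rho R$ and standard deviation at most $N\sqrt R$. Hence

$$\mathbb P(t\in T)\le\lambda(\rho R+N\sqrt R)\le4\rho .$$

The number of applications of Lemma 4 is $\exp(\mathrm{polylog}\,M)$. All of them succeed with probability at least $1-B^{-208}/2$. Since $\bar z_i^s\le\max\{z_i^s,z_i^{s+1}\}$, Lemma 4(a) and induction then show that no estimate exceeds its $X$-value. In particular, $\widehat X\le X$.

**Step 3: local detours.** Fix a connected pair of end vertices and an $X$-optimal path $P$ between them. Let $P_t$ be its vertex in layer $t$. With $t^\pm=t\pm M^{2j}$, truncated to $[0,B]$, define

$$\mathcal R_j(t)=\big\{y\text{ in layer }t:\ Z(P_{t^-},y)+Z(y,P_{t^+})\ge Z(P[P_{t^-},P_{t^+}])\big\}.$$

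These sets contain $P_t$ and increase with $j$. The numbers $h_j(t)=\log\big(|\mathcal R_j(t)|/|\mathcal R_{j-1}(t)|\big)$ are thus nonnegative, and

$$\sum_{j=1}^Rh_j(t)\le\log w. \tag{3}$$

**Step 4: the error recursion.** Define

$$f_0(s)=\min\{1,(1-\lambda s)_+\},\qquad f_j(s)=\mathbb E f_{j-1}(s+r+1).$$

Each $f_j$ is nonincreasing and $\lambda$-Lipschitz. The sum $s_0+\sum_{j=1}^R(r_j+1)$ has mean at least $R-1$ and variance at most $RN^2/12$. Since $f_0$ vanishes from $R/2$ on, Chebyshev's inequality gives $f_R(s_0)\le\rho^2$.

Condition on the offsets. For a level-$j$ group $g$, let $\mathrm{loss}_g(s)\in[0,1]$ be the positive part of $X(P|_g)$ minus the index-$s$ estimate at the ends of $P|_g$, divided by the number of steps $|g|$.

For a level-$j$ block $I$, let $\Gamma_I^s$ be the $Z$-weight of $P$ on the two outer groups, plus the index-$s$ estimates of the inner groups at the vertices of $P$. Put

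$$a_g=\max_s\big(\mathbb E\,\mathrm{loss}_g(s)-f_j(s)\big)_+,\qquad a_I=\max_s\Big(\frac{X(P|_I)-\Gamma_I^s}{|I|}-f_j(s)\Big)_+ .$$

Groups of level 0 have $a_g=0$. The losses of different groups in a block are independent. Hoeffding's maximal inequality over at most $RN+1$ indices gives

$$\mathbb Ea_I\le\frac1M\sum_{g\subset I}a_g+\frac2M+\sqrt{\frac{\log(RN+1)}{2M}}\le\frac1M\sum_{g\subset I}a_g+M^{-1/3}. \tag{4}$$

Now let $g$ have level $j\ge1$, blocks $I_1,\dots,I_M$, and inner boundaries $t_1,\dots,t_{M-1}$. Take $u,v$ on $P$ and $\tau=Z(P|_g)$. Let $\mathcal G$ be the set of tuples with $y_i\in\mathcal R_{j-1}(t_i)$ for $0<i<M$.

Then $\mathcal G\subseteq\mathcal P_\tau$, and every tuple in $\mathcal P_\tau$ has $y_i\in\mathcal R_j(t_i)$. Therefore

$$\log(|\mathcal P_\tau|/|\mathcal G|)\le\sum_ih_j(t_i).$$

The detour through $y_i\in\mathcal R_{j-1}(t_i)$ stays within the two outer groups adjacent to $t_i$, where the block estimates use $Z$. It does not decrease the $Z$-weight. So for $y\in\mathcal G$ we have

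$$z_i^{s'}(y)\ge\Gamma_{I_i}^{s+s'}+\chi_i(y),$$

where the numbers $\chi_i(y)$ do not depend on $s'$ and have nonnegative sum.

Since $\bar z_i^r\ge\min\{z_i^{r+1},z_i^r+\xi\}$ and $f_{j-1}$ is $\lambda$-Lipschitz, it follows that

$$\min_{\mathcal G}\Phi_r\ge X(P|_g)-|g|\Big(f_{j-1}(s+r+1)+\frac1M\sum_ia_{I_i}\Big).$$

If $r\notin E_{\mathcal G}$, Lemma 4(b) attains this bound up to $2\rho\lambda|g|$. Otherwise, the product of the index-$(s+r)$ estimates attains it up to $\lambda|g|$.

The variable $r$ is independent of the blocks' estimates, and Lemma 4 fails with probability at most $1/M$. Taking expectations gives

$$a_g\le\frac1M\sum_i\mathbb Ea_{I_i}+2\rho\lambda+\frac{2\lambda}{\rho^4NM}\sum_ih_j(t_i)+\frac1M. \tag{5}$$

**Step 5: summation.** Unroll (4) and (5) over a segment, weighting each group and block by its number of steps, and average over the offset.

A given layer is an inner boundary of a level-$j$ group with probability at most $M^{-(2j-1)}$. By (3), the terms involving $h_j$ therefore contribute, per step, at most

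$$\frac{2\lambda\log w}{\rho^4N}\le\frac{2040\log M}{\rho^4N}\le\rho .$$

The expected loss per step along $P$ in the segment is then at most

$$\frac1M+\rho^2+(R+1)\Big(M^{-1/3}+\frac1M\Big)+2\rho\lambda R+\rho\le7\rho .$$

The positive parts of the per-step losses of the $M$ segments are independent and lie in $[0,1]$. Their average exceeds $8\rho<\gamma$ with probability at most $e^{-2\rho^2M}$. A union bound over the $w^2$ pairs gives $\widehat X\ge X-\gamma B$ with probability at least $1-B^{-208}/2$, for large $M$. □

### C.3 Compounding the Saving

Fix a sufficiently large $B$ from Lemma 5. Define $\theta$ by $B^{50\theta}=32$, and let $\delta_0=B^{-207}$.

**Proposition 1.** *For every $j\ge0$ and $p>0$ there is a design for length $B^j$ that depends only on $j$ and $p$. It has expected cost at most $p$ per step, and its precisions have the form $4^zp$ for integers $|z|\le8j+1$.*

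*For every $W\ge1$ and every network with at most $W$ vertices, it yields an estimate that is sound with probability at least $1-\delta_0$. For each fixed path, the estimate is $\varepsilon$-complete with probability at least $1-\delta_0$, where*

$$\varepsilon=4(B/2)^jW^\theta/\sqrt p .$$

For $m=B^j$ and $W=m^5$ we have $W^\theta=2^{j/2}$. Theorem 2 therefore follows, with $b=1/(2\log_2B)$.

*Proof.* We use induction on $j$.

**Step 1: the design.** Query every step at precision $p/4$. If $j\le1$, this is the whole design.

Otherwise, for each *depth* $k\in\{1,2,4,8,\dots\}$ with $k\le j$, divide the steps into $B^k$ equal consecutive *cells*. A *batch* on a depth-$k$ cell consists of $2k+1$ independent copies of the design for $(j-k,\,4^{-k-2}p)$. Give every cell two independent batches, called the first and the second.

Each depth-1 cell also has a *fine batch*, made of three independent copies of the design for $(j-1,\,4^8p)$. It is executed only if the cell's number belongs to an independent set $T$ drawn as in Lemma 5.

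The expected cost per step is at most

$$p\Big(\frac14+2\sum_{k\ge1}(2k+1)4^{-k-2}+3\cdot4^8\gamma\Big)<p ,$$

and the precisions have the stated form.

If $W^\theta\ge2^{j-1}$, use the best-path values under $x^{p/4}$. They are sound and have error at most $2B^j/\sqrt p\le\varepsilon$. This covers $j\le1$. From now on, assume $W^\theta<2^{j-1}$.

The estimate of a batch is the entrywise median of the estimates of its copies. At depth $k$, soundness and completeness on a given path each fail with probability at most $4^k\delta_0^{k+1}$. Put

$$e_k=4\varepsilon(4/B)^k,\qquad W_k=WB^{-50k}.$$

By the induction hypothesis, the completeness errors are as follows.

- A batch applied to its whole cell has error $e_k$.
- A batch applied to a subnetwork with at most $W_k$ vertices has error $32^{-k}e_k$, provided $W_k\ge1$.
- A fine batch has error $\varepsilon/(128B)$.

Note that $W_k\ge1$ implies $32^k\le W^\theta<2^j$. In that case cells of depth $2k$ exist.

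**Step 2: the estimate.** For each depth $k$, draw a set $\mathcal L_k$ of $B^{51k}$ independent uniform vertices, called *landmarks*.

Apply every first batch to its whole cell $I$, obtaining an estimate $L_I$.

Next consider each cell $I$ of depth $k\ge2$ with $W_k\ge1$, and each pair $y,y'\in\mathcal L_{2k}$ in $I$. Keep the $\lfloor W_k\rfloor$ vertices $v$ of $I$ with the largest scores $L_I(y,v)+L_I(v,y')$, or all vertices if there are fewer. Apply the second batch to the induced subnetwork, and call its entry at $(y,y')$ a *thin estimate*. This entry is $-\infty$ if an endpoint was not kept. One batch serves all pairs, because its design does not depend on the network.

Let $S(u,v)$ be the largest total of a chain of first-batch and thin estimates leading from $u$ to $v$ through strictly increasing layers, with $S(u,u)=0$.

For the $t$-th cell of depth 1, let $A_t$ be its first-batch estimate, as a matrix indexed by $\mathcal L_2$. Entries involving landmarks outside the cell are $-\infty$. Let $A_t'$ be its fine-batch estimate, projected entrywise onto $[A_t,A_t+e_1]$. With $\mathrm{Id}$ the max-plus identity, define the following matrices on $\mathcal L_2$:

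$$Z_t=\max\{\mathrm{Id},\,S\otimes A_t\},\qquad X_t=\max\{\mathrm{Id},\,S\otimes A_t'\}.$$

They have order at most $B^{102}$ and satisfy $Z_t\le X_t\le Z_t+e_1$. They are defined whether or not $t\in T$, and they are independent of the randomness in Lemma 5. After rescaling, that lemma gives an estimate $\widehat X$ of $X_1\otimes\dots\otimes X_B$ from below, with error at most $\gamma Be_1=16\gamma\varepsilon$. We output

$$L=\max\{S,\ S\otimes\widehat X\otimes S\}.$$

If all batch estimates are sound and Lemma 5 succeeds, then $L$ is sound.

**Step 3: completeness.** Fix a path $P$. For a depth-$k$ cell $I$ that $P$ crosses entirely, from $a$ to $a'$, define

$$\mathcal R(I)=\{v:\ \mathrm{val}(a,v)+\mathrm{val}(v,a')\ge x(P[a,a'])-3e_k\}.$$

Call $I$ *thin* if $|\mathcal R(I)|\le W_k$, and *thick* otherwise. Since $\mathcal R(I)$ is nonempty, a thin cell has $W_k\ge1$.

The region of a thick cell contains a landmark of $\mathcal L_k$, except with probability $e^{-B^k}$. Assume that all thick regions do, and choose one such landmark for each.

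We construct a chain of estimates across each cell $I$ that has depth $k=1$, or has depth $k\ge2$ and is thin. Consider its subcells of depth $2k$.

*At most one subcell is thick.* Cross the thick subcell, if there is one, with its first-batch estimate. This loses at most $e_{2k}$. Treat the other subcells recursively.

*At least two subcells are thick.* Let $y$ and $y'$ be the landmarks of the first and the last of them. In these two subcells, replace $P$ by best paths through the landmarks. This loses at most $6e_{2k}$. Let $P'$ be the part of the new path from $y$ to $y'$.

Use first-batch estimates from the start of the first thick subcell to $y$, and from $y'$ to the end of the last. This loses at most another $2e_{2k}$. The subcells before the first and after the last are thin, and we treat them recursively. It remains to cross from $y$ to $y'$.

If $k=1$, use $A_t'(y,y')$. Completeness of the first and fine batches on $P'$ gives

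$$A_t'(y,y')\ge x(P')-\varepsilon/(128B).$$

If $k\ge2$, use the thin estimate. By completeness of $L_I$ on $P'$, every vertex of $P'$ has score at least $x(P')-2e_k$. By soundness, every vertex $v$ with such a score satisfies

$$\mathrm{val}(a,v)+\mathrm{val}(v,a')\ge x(P[a,a'])-6e_{2k}-2e_k .$$

Since $6e_{2k}\le e_k$, all such vertices lie in $\mathcal R(I)$. As $I$ is thin, they are all kept, so the subnetwork contains $P'$. The thin estimate therefore loses at most $32^{-k}e_k$.

The recursion terminates, because no cell is thin once $W_k<1$.

Now take any subpath $P[u,v]$. Use the chains just built on the depth-1 cells that it crosses entirely. Use first-batch estimates on the at most two remaining pieces.

The combined chain contains at most one entry of each $A_t'$, in increasing order of $t$, and all its other links are available to $S$. Its total is therefore at most the $(u,v)$ entry of

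$$\max\{S,\ S\otimes X_1\otimes\dots\otimes X_B\otimes S\}.$$

There are at most $B^k$ cells at depth $k$. Hence, for large $B$,

$$x(P[u,v])-L(u,v)\le2e_1+16\gamma\varepsilon+\frac{\varepsilon}{128}+32\varepsilon\sum_{k\ge1}\Big(\frac{16}B\Big)^k+4\varepsilon\sum_{k\ge2}8^{-k}\le\varepsilon .$$

**Step 4: probabilities.** The paths on which we required completeness depend only on $P$, the true weights and the landmarks. They do not depend on $u,v$ or on the batches.

A first batch needs completeness on at most three paths: the restriction of $P$, the detour through its own landmark, and $P'$. Second and fine batches need it only on $P'$. The subnetworks given to a second batch are independent of that batch.

At depth $k$ there are at most $B^k|\mathcal L_{2k}|^2\le B^{205k}$ thin estimates. We thus require at most $10B^{205k}$ batch events at that depth. The total failure probability is at most

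$$\sum_{k\ge1}10B^{205k}4^k\delta_0^{k+1}+\sum_{k\ge1}B^ke^{-B^k}+B^{-208}\le\delta_0$$

for large $B$. This completes the induction. □
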